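# Sign consistent sparse Cholesky estimation in polynomial time without eigenvalue, incoherence or sub-Gaussian assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Cholesky factor of the inverse covariance matrix describes a directed acyclic graph on ordered variables. Khare, Oh, Rahman and Rajaratnam proved that a convex estimator, CSCS, recovers the signs of this factor. They assume bounded eigenvalues, sub-Gaussian tails, incoherence, and strong signal and growth conditions. We give a polynomial-time estimator that needs none of the first three assumptions. It starts from a robust form of CSCS and tests the edges into each variable using the graph already found among its predecessors. For $p$ variables, $q$ edges and independent innovations with four moments, it recovers every sign once the normalized signal exceeds $(1+\epsilon)(2\sqrt{\log p}+\sqrt{2\log q})/\sqrt n$. The accompanying growth condition allows $p\gg n$. No estimator can lower this threshold, even for Gaussian data with covariance close to the identity. The squared estimation error is of order $(p+q)/n$. We also exhibit Gaussian models in which CSCS and exhaustive subset search need more observations than the new estimator by a factor of the order of the in-degree.

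## 1 Introduction

When there are more variables than observations, a covariance matrix can be estimated only under structural restrictions. If the variables are ordered, a natural restriction is that each depends directly on few of its predecessors. The task is then to identify those predecessors and estimate their effects.

Let $Y^1,\dots,Y^n$ be independent copies of a centered vector $Y\in\mathbb R^p$, $p\ge2$, with positive definite covariance $\Sigma$. Write $\Omega=\Sigma^{-1}=L^tL$, where $L$ is lower triangular with positive diagonal. The *innovations* $\xi=LY$ have identity covariance. The parents of $r$ are $pa(r)=\{j<r:L_{rj}\neq0\}$, and $q=\sum_r|pa(r)|$ is the number of edges. Let $d$ and $k$ be the largest numbers of nonzero entries in a row and in a column of $L$. Let $s$ be the smallest modulus of a nonzero entry.

Khare, Oh, Rahman and Rajaratnam [10] estimate $L$ by an $\ell_1$-penalized Gaussian likelihood with penalty $\lambda_n$, a method they call CSCS. Their main theorem (Theorem 4.1 of the arXiv version) gives sign consistency and an error of $O(q_n\lambda_n)$, where $q_n=p+q$. It assumes

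- (A1) eigenvalues of $\Omega$ in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$;
- (A2) sub-Gaussian observations;
- (A3) an incoherence condition;
- (A4) $s/(\sqrt d\lambda_n)\to\infty$;
- (A5) growth conditions, including $\sqrt{q_n\log n/n}=o(\lambda_n)$ and $q_n\lambda_n\to0$.

These assumptions force $(p+q)^3\log n=o(n)$.

Other work has weakened them considerably. Yu and Bien [21] need only $n\gtrsim d\log p$ for banded Gaussian models, but keep incoherence. Lee, Lee and Lin [12] remove incoherence for general patterns. Their posterior selects the true graph when $n\gtrsim d\log p$ and $s\gtrsim\sqrt{\log p/n}$, for Gaussian data and with constants depending on the eigenvalues. Nonconvex regression penalties [14, 23] also avoid incoherence, but require restricted eigenvalue bounds. Ndaoud and Tsybakov [17] match exhaustive search in polynomial time, for designs with independent entries.

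Less is known without eigenvalue bounds. For undirected Gaussian graphs of degree $\Delta$ and minimal partial correlation $\kappa$, Misra, Vuffray and Lokhov [16] use $O(\Delta\kappa^{-2}\log p)$ observations and time $p^{O(\Delta)}$. Polynomial-time methods exist for attractive and walk-summable models [9]. Daskalakis, Kandiros and Yao [4] treat Gaussian directed graphs with equal error variances and unknown order. Their polynomial-time method assumes bounded marginal variances and pays additional powers of $d$. In the guarantees for CLIME [2], the required signal grows with a matrix $\ell_1$ norm.

In this paper we remove (A1), (A2) and (A3) together, while keeping polynomial running time. Two scale-invariant quantities govern the result. With $\sigma_j^2=\Sigma_{jj}$, put

$$
\omega_{rj}=\sum_{i<r}L_{ij}^2\quad(j<r),\qquad
\theta=\min_{r,\ j\in pa(r)}\frac{|L_{rj}|}{\sqrt{\omega_{rj}}},\qquad
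M=\max_r\sum_{j\le r}\sigma_j|L_{rj}|.
$$

Here $1/\omega_{rj}$ is the residual variance of $Y_j$ after linear regression on the other predecessors of $Y_r$, so

$$
\sigma_j^2\omega_{rj}\ge1. \tag{1.1}
$$

The number $\theta/\sqrt{1+\theta^2}$ is the smallest absolute partial correlation between a variable and a parent, given the remaining predecessors. The triangle inequality gives $M\ge1$.

Suppose the innovations are independent with bounded fourth moments, and $p\to\infty$. We prove sign consistency when

$$
(d+k+M^2)\log p\le cn,\qquad \sqrt n\,\theta\ge(1+\epsilon)\big(2\sqrt{\log p}+\sqrt{2\log q}\big).
$$

The degrees and $M$ do not multiply the required signal, and the second condition cannot be improved. A second theorem allows dependent innovations and covers every model admitted by [10]. Table 1 compares the guarantees.

| Property | [10] | [21] | [12] | [23] | [16] | Here |
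|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Unrestricted sparsity pattern | + | | + | + | + | + |
| $p\gg n$ | | + | + | + | + | + |
| No incoherence condition | | | + | + | + | + |
| No eigenvalue condition | | | | | + | + |
| Four moments suffice | | | | | | + |
| Polynomial time for growing degree | + | + | | + | | + |
| Exact constant in the signal condition | | | | | | + |

*Table 1. A "+" marks a property of the corresponding selection guarantee.*

Section 2 describes the estimator. Section 3 gives an example in which row-wise penalized likelihood fails. Section 4 states the consistency results, and Section 5 discusses their limits. The proofs are in the supplemental part.

## 2 A sequential approach to sparse Cholesky estimation

Fix $\alpha\in(0,1)$, a small constant $\nu\in(0,1/10)$ and a threshold $\tau>0$. Set

$$
\ell=\log(p^2/\alpha),\quad B=\lceil\ell/\nu^2\rceil,\quad m=\lfloor\nu n/B\rfloor,\quad N=\lfloor(1-4\nu)n/B\rfloor,\quad n_0=mB.
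$$

Form $B$ disjoint groups of observations. Each group consists of a *scale block*, a *pilot block* and two blocks $I_1,I_2$, all of size $m$, and a block $I_3$ of size $N$. Write $[x]_A=\max\{-A,\min\{x,A\}\}$.

### 2.1 The pilot objective function

Let $\hat\sigma_j^2$ be a median of the $B$ scale-block averages of $Y_j^2$. Put $t_0=\sqrt{\ell/n_0}$ and $\tilde Y_j=[Y_j]_{\hat\sigma_j/t_0}$. Let $\rho(x)=x^2-(|x|-h)_+^2$ be Huber's loss with $h=\nu^{-5}$, and let $\lambda=\nu^{-6}t_0$. Row $r$ of the pilot $\tilde L$ minimizes the convex function

$$
Q_r(\eta)=\overline{\rho(\eta^t\tilde Y)}-2\log\eta_r+\lambda|\eta|_*,\qquad |\eta|_*=\sum_{j\le r}\hat\sigma_j|\eta_j|, \tag{2.1}
$$

over vectors supported on $\{1,\dots,r\}$ with $\eta_r>0$. The bar denotes the average over all $n_0$ pilot observations. This is the CSCS objective with a robust loss, clipped data and a standardized penalty that includes the diagonal.

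Our moment assumption is

$$
E(x^t\xi)^4\le K\|x\|^4\quad\text{for all }x\in\mathbb R^p. \tag{2.2}
$$

For independent innovations it holds with $K=\max\{3,\max_rE\xi_r^4\}$.

**Lemma 2.1.** *Assume (2.2) and $M^2\ell\le cn$, where $\nu$ is small enough in terms of $K$, and $c$ is small enough in terms of $K,\nu$. With probability at least $1-\alpha$, the following hold: $\sigma_j/2\le\hat\sigma_j\le2\sigma_j$ for all $j$; every $Q_r$ has a minimizer; and for any choice of minimizers, each row of $\tilde LL^{-1}-I$ has Euclidean norm at most $\nu^4$.*

Thus the pilot predicts well. Its support may be entirely wrong.

### 2.2 The selection algorithm

**Algorithm 1 (Sequential Cholesky selection).** Compute $\tilde L$. For $r=1,\dots,p$, perform Steps 1–3.

1. *Compute group statistics.* For each $j<r$ and each group $b$, use that group's earlier fits from Step 3 to form
$$
Z=\sum_{i\in\hat J}\frac{T^{(1)}_{ij}\,(T^{(2)}Y)_i}{D_i},\qquad \hat J=\{j\}\cup\{i<r:j\in\widehat{pa}(i)\}.
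$$
With $F=(\tilde LY)_r$ and bars denoting averages over $I_3$, set
$$
t^b_{rj}=\big(\tilde L_{rj}-\overline{ZF}\big)\Big/\big(\overline{Z^2}\big)^{1/2}.
$$
Set $t_{rj}^b=0$ if this expression is undefined.

2. *Select parents.* Put
$$
t_{rj}=\frac1B\sum_{b=1}^B[t^b_{rj}]_{\nu^{-3/2}\tau},\qquad \widehat{pa}(r)=\{j<r:|t_{rj}|>\tau\}.
$$

3. *Refit the row.* In each group, regress $Y_r$ on $Y_{\widehat{pa}(r)}$ by least squares, separately on $I_1$ and $I_2$. Write the two residual linear forms as $(T^{(1)}Y)_r$ and $(T^{(2)}Y)_r$, with $T^{(1)}_{rr}=T^{(2)}_{rr}=1$. Let $D_r$ be the residual sum of squares on $I_1$ divided by $m-|\widehat{pa}(r)|$.

Finally, let $S=n^{-1}\sum_uY^u(Y^u)^t$. Return the minimizer $\hat L$ of $\operatorname{tr}(\Lambda S\Lambda^t)-2\log|\Lambda|$ over lower triangular $\Lambda$ with positive diagonal, subject, for $j<r$, to

$$
\Lambda_{rj}=0\ \text{ if }j\notin\widehat{pa}(r),\qquad \operatorname{sign}(t_{rj})\,\hat\sigma_j\Lambda_{rj}\ge\tau/2\ \text{ if }j\in\widehat{pa}(r). \tag{2.3}
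$$

If a required minimizer does not exist, return the identity. The estimate $\hat L^t\hat L$ is always positive definite.

### 2.3 Tuning parameters and computational complexity

In Theorem 4.1, $\nu$ depends only on $K$ and the tolerance $\epsilon$, and $\tau=(1+\epsilon)\sqrt{2\ell/n}$. None of $d,k,q,M,\theta$ needs to be known.

The algorithm solves $2p$ convex programs and $2pB$ least squares problems. Each $Z$ gains at most one term when $r$ increases, so the remaining work takes $O(np^2)$ arithmetic operations.

### 2.4 Connections with debiasing methods

Step 1 is a debiasing correction in the sense of Zhang and Zhang [22]. Javanmard and Montanari [8] showed the benefit of knowing the design covariance, and Ndaoud and Tsybakov [17] threshold such corrections on a second sample. Liang, Xue and Jia [13] use a graph on the covariates for inference about a coefficient.

Fitting nuisance quantities on separate samples follows Newey and Robins [18]. Robust aggregation of group statistics follows Catoni [3] and Minsker [15]. Lemma 2.1 is a persistence bound in the sense of [7], combined with data truncation as in [5].

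The additional point here is that the ordering supplies the required knowledge of the design. When row $r$ is tested, the graph on its predecessors is already known exactly. The errors of the fitted rows are then martingale differences *in the variable index*. Consequently, the bias of the correction contains no factor involving the degrees or the condition number (Lemma C.2).

## 3 An example in which row-wise penalized likelihood fails

Let $Y$ be Gaussian and let $L$ have unit diagonal. Its only other nonzero entries are

$$
L_{d_0j}=1\quad(j<d_0),\qquad L_{pj}=\mu>0\quad(j\le d_0).
$$

Then $\xi_{d_0}=Y_1+\dots+Y_{d_0}$ and $Y_p=\xi_p-\mu\xi_{d_0}$.

**Proposition 3.1.** *Suppose $d_0\to\infty$, $d_0\le\sqrt p$, $d_0^2\log p=o(n)$ and $30\log p\le n\mu^2\le\frac12d_0\log p$. With probability tending to one:*

1. *Algorithm 1, tuned as in Theorem 4.1 with $K=3$, $\epsilon=1/10$ and $\alpha=1/\log p$, recovers every sign.*
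2. *Some set of $d_0$ non-parents gives $Y_p$ a smaller residual sum of squares than $pa(p)$ does.*
3. *No CSCS minimizer has the correct signs, for any value of its penalty.*

Part 2 rules out every likelihood criterion whose penalty depends only on the sizes of the parent sets, including the complexity penalties of [20]. It also shows that the posterior of [12] gives the true graph mass at most $1/2$.

For $\mu=1/d_0$, Theorem 4.1 requires $O(d_0^2\log p)$ observations, whereas these methods still fail with $\frac12d_0^3\log p$. Gao, Tai and Aragam [6] showed earlier that best subset selection can be suboptimal in structural equation models. Their remedy is another combinatorial search.

## 4 Sign and estimation consistency

We use the following assumptions.

- **(B1 – Fourth moments)** Inequality (2.2) holds.
- **(B2 – Innovations)** The variables $\xi_1,\dots,\xi_p$ are independent. This is automatic for Gaussian data.
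- **(B3 – Growth)** $(d+k+M^2)\ell\le cn$.
- **(B4 – Signal size)** If $q\ge1$, then
$$
\sqrt n\,\theta\ge(1+2\epsilon)\Big(\sqrt{2\log(p^2/\alpha)}+\sqrt{2\log(q/\alpha)}\Big).
$$

**Theorem 4.1.** *For every $K$ and $\epsilon\in(0,1)$ there are $\nu,c>0$, depending only on $K,\epsilon$, with the following property. Suppose (B1)–(B4) hold and $\tau=(1+\epsilon)\sqrt{2\ell/n}$. Then there is an event $\mathcal E$ of probability at least $1-4\alpha$ such that:*

1. *On $\mathcal E$, all minimizers required by Algorithm 1 exist.*
2. *(Sign consistency) On $\mathcal E$, $\operatorname{sign}(\hat L_{rj})=\operatorname{sign}(L_{rj})$ for all $j\le r$.*
3. *(Estimation consistency) $E\big[\|\hat LL^{-1}-I\|_F^2\,1_{\mathcal E}\big]\le16K(p+q)/n$.*

For comparison with earlier work, suppose that (A1) holds. Then

$$
\theta\ge s/\sqrt{\lambda_{\max}},\qquad M^2\le d\lambda_{\max}/\lambda_{\min},\qquad d,k\le\lambda_{\max}/s^2. \tag{4.1}
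$$

So the single condition $s\ge C\sqrt{\ell/n}$, for a suitable constant $C$, implies both (B3) and (B4). Moreover, $\|\hat L-L\|_F\le\sqrt{\lambda_{\max}}\|\hat LL^{-1}-I\|_F$.

The sub-Gaussian models of [10] need not satisfy (B2). The next theorem covers them.

**Theorem 4.2.** *For every $K$ there are $\nu,c>0$ such that the conclusions of Theorem 4.1 hold under (B1) and*

$$
(dk+M^2)\ell\le cn,\qquad \sqrt{dk\ell/(cn)}\le\tau\le\theta/3.
$$

*In particular, assume (A1), (A2), (A4) and (A5) of [10], but not (A3). For any $\gamma>0$, take $\alpha=n^{-\gamma}$ and $\tau=\sqrt d\lambda_n$. With probability $1-O(n^{-\gamma})$, all signs of $\hat L$ are correct and*

$$
\|\hat L-L\|_F=O\big(\sqrt{q_n\log n/n}\big)=o(\lambda_n).
$$

This improves the bound $O(q_n\lambda_n)$ of [10] by more than a factor $q_n$.

Finally, a standard exchange argument shows that the constant in (B4) is exact. Put $\theta_*=(2\sqrt{\log p}+\sqrt{2\log q})/\sqrt n$. For $\alpha=1/\log p$, (B4) reads $\theta\ge(1+2\epsilon+o(1))\theta_*$.

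**Theorem 4.3.** *Let $p\to\infty$, $1\le q\le p^2/10$ and $(q/p+\log p)\log p=o(n)$. Fix $\epsilon\in(0,1)$. There are finite families of Gaussian models with $q$ edges in which, uniformly,*

$$
\theta\ge(1-\epsilon)\theta_*,\qquad\|L-I\|_{\rm op}\to0,\qquad(d+k+M^2)\log p=o(n),
$$

*and over which the worst-case probability of exact graph recovery tends to zero for every estimator.*

## 5 Discussion

For ordered variables, a small constant prediction error can be converted efficiently into exact graph recovery. Under (B1)–(B3), neither ill conditioning nor heavy tails raise the signal threshold above that of nearly independent Gaussian variables.

The result has several limits.

- The estimator differs from CSCS. Proposition 3.1 shows that some change is necessary.
- The exact constant is proved only for independent innovations.
- The quantity $\theta$ can be small when a variable has many strong children, and $M$ is large when a variable is almost determined by its predecessors. We do not claim that the term $M^2$ in (B3) is necessary.
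- The tuning constants were chosen for the proofs, and we make no claim about their numerical performance.

# Supplemental proofs

Throughout, $e_r$ is the $r$th coordinate vector, $\delta=\nu^4$, and $C$ denotes constants depending only on $K$. We first choose $\nu$ small and then $c$ small. Since $M\ge1$, each growth assumption gives $\ell\le cn$. We may therefore use

$$
\ell/\nu^2\le B\le2\ell/\nu^2,\qquad m\ge\frac{\nu^3n}{4\ell},\qquad m\le N\le2m/\nu,\qquad(1-5\nu)n\le NB\le n. \tag{S.1}
$$

## A. Proof of Lemma 2.1

By Chebyshev's inequality, a scale-block average of $Y_j^2$ lies outside $[\sigma_j^2/2,3\sigma_j^2/2]$ with probability at most $4K/m\le1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le e^{-\ell}$. Condition on scale blocks for which no median fails.

Fix $r$ and let $\eta^0$ be row $r$ of $L$. Write $\eta^tY=x^t\xi$, so that $x$ is linear in $\eta$ and $x_r=\eta_r/L_{rr}$. Consider the compact convex set

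$$
\mathcal N=\{\eta:\|x-e_r\|^2+\lambda|\eta|_*\le\delta^2\}\subset\{\eta_r>0\}.
$$

For small $c$ we have $\lambda|\eta^0|_*\le2\lambda M\le\delta^2/4$. Hence $\eta^0$ is interior to $\mathcal N$. We bound three errors uniformly on this set.

*Sampling error.* Let $R$ be the supremum of $|\overline{\rho(\eta^t\tilde Y)}-E\rho(\eta^t\tilde Y)|$ over $|\eta|_*\le\delta^2/\lambda$. The contraction inequality [11, Theorem 4.12] states that

$$
E\Phi\Big(\tfrac12\sup_{z\in\mathcal T}\Big|\sum_u\varepsilon_u\varphi(z_u)\Big|\Big)\le E\Phi\Big(\sup_{z\in\mathcal T}\Big|\sum_u\varepsilon_uz_u\Big|\Big).
$$

Here $\mathcal T$ is bounded, $\Phi$ is convex and increasing, the $\varepsilon_u$ are independent random signs, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. Symmetrize and apply this with $\varphi=\rho/(2h)$ to get

$$
E\exp\Big(\frac{t_0n_0\lambda R}{8h\delta^2}\Big)\le E\exp\Big(t_0\max_j\Big|\sum_u\varepsilon_u\tilde Y_j^u/\hat\sigma_j\Big|\Big)\le2p\,e^{4n_0t_0^2}\le e^{5\ell}.
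$$

The middle inequality uses $t_0|\tilde Y_j|/\hat\sigma_j\le1$, $E\tilde Y_j^2\le4\hat\sigma_j^2$, and $\cosh z\le1+z^2$ for $|z|\le1$. Since $ht_0/\lambda=\nu$, Markov's inequality gives $R\le48\nu\delta^2$ with probability at least $1-e^{-\ell}$.

*Clipping error.* We have $E|Y_j-\tilde Y_j|\le t_0\sigma_j^2/\hat\sigma_j\le4t_0\hat\sigma_j$. As $\rho$ is $2h$-Lipschitz,
$$|E\rho(\eta^t\tilde Y)-E\rho(\eta^tY)|\le8\nu\delta^2.$$

*Error from Huber's loss.* We have $0\le z^2-\rho(z)\le z^4/h^2$ and $\|x\|\le2$. Thus
$$\big|E\rho(\eta^tY)-\|x\|^2\big|\le16K\nu^2\delta^2.$$

For small $\nu$ the three errors sum to at most $\delta^2/8$. Also, $\log x_r\le x_r-1$ gives $\|x\|^2-1-2\log x_r\ge\|x-e_r\|^2$. On the boundary of $\mathcal N$ it follows that

$$
Q_r(\eta)-Q_r(\eta^0)\ge\|x-e_r\|^2+\lambda|\eta|_*-\lambda|\eta^0|_*-\delta^2/4\ge\delta^2/2.
$$

By convexity, a minimizer exists and every minimizer lies in $\mathcal N$. Its vector $x$ is row $r$ of $\tilde LL^{-1}$. The total failure probability is at most $2pe^{-\ell}\le\alpha$. $\square$

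## B. Proof of Proposition 3.1

*Part 1.* For large $p$ we have $d=d_0+1$, $k=3$, $M\le2d_0$, $q\le2\sqrt p$ and $\theta=\mu/\sqrt2$. So (B3) holds. The right side of (B4) is at most $(3.6+o(1))\sqrt{\log p}$, while $\sqrt n\theta\ge\sqrt{15\log p}$. Theorem 4.1 applies.

*Part 2.* In the rest of this proof, $Y_j$ and $\xi_j$ denote data columns in $\mathbb R^n$, and $y=Y_p$. Let $P$ project onto the span of $Y_1,\dots,Y_{d_0}$. Since $\|Py\|\le\mu\|\xi_{d_0}\|+\|P\xi_p\|$,

$$
\|Py\|^2\le(\tfrac12+o_P(1))d_0\log p. \tag{S.2}
$$

The columns with $d_0<j<p$ are independent standard normal vectors, independent of $(P,y)$. Divide them into $d_0$ sets of size at least $\sqrt p/2$. From each set choose the column maximizing $Y_j^ty/\|y\|$, and let $v$ be the sum of the chosen columns.

Each maximum has mean at least $(1-o(1))\sqrt{\log p}$ and variance at most 1. So the component of $v$ along $y$ is at least $(1-o_P(1))d_0\sqrt{\log p}$. The orthogonal components are unaffected by the selection, and their sum has squared norm $(1+o_P(1))d_0n$. Since $\|y\|^2=(1+o_P(1))n$ and $d_0\log p=o(n)$,

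$$
(v^ty)^2/\|v\|^2\ge(1-o_P(1))d_0\log p.
$$

Comparison with (S.2) proves the claim.

*Part 3.* The last CSCS row minimizes $\eta^tS\eta-2\log\eta_p+\lambda_n\sum_{j<p}|\eta_j|$. Suppose a minimizer has the correct signs. Put $f=\sum_j\eta_jY_j/\eta_p$ and $\lambda'=n\lambda_n/(2\eta_p)$. The optimality conditions give $Y_j^tf=-\lambda'$ for $j\le d_0$, and $|Y_j^tf|\le\lambda'$ for $d_0<j<p$.

We have $(I-P)f=(I-P)y$. Comparing the objective with its value at $\eta_pe_p$ gives $\|Pf\|\le\|Py\|$. Summing the equalities over $j\le d_0$ therefore yields

$$
\lambda'\le\|\xi_{d_0}\|\|Py\|/d_0=o_P(\sqrt{n\log p}).
$$

Now choose $j\in(d_0,p)$ to maximize $Y_j^t(I-P)y$. This choice does not affect the conditional law of $PY_j$, so

$$
Y_j^tf\ge Y_j^t(I-P)y-\|PY_j\|\|Py\|=(1-o_P(1))\sqrt{2n\log p}.
$$

This is a contradiction. Neither bound depends on $\lambda_n$. $\square$

## C. Proof of Theorem 4.1

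We analyze the *oracle statistics*, obtained by using the true parent sets in Steps 1 and 3. If all oracle decisions are correct, induction on $r$ shows that Algorithm 1 computes the same statistics. Thus we never condition on a selection event.

By (B3) and (S.1), we may assume $(d+k)/m\le\delta^2$. We use the following form of [19, Theorem 1.1].

**Lemma C.1 (Oliveira).** *Let $V\in\mathbb R^D$ satisfy $EVV^t=I$ and $E(v^tV)^4\le K\|v\|^4$ for all $v$. If $x\ge1$ and $n'\ge C(D+x)$, then the empirical second moment matrix of $n'$ independent copies is at least $I/2$ with probability at least $1-e^{-x}$.*

In the next three lemmas, condition on the scale and pilot blocks and assume the conclusions of Lemma 2.1. The groups are then independent and identically distributed. Fix $j<r$ and put

$$
a=(L_{1j},\dots,L_{r-1,j},0,\dots,0)^t,\qquad\omega=\|a\|^2=\omega_{rj},\qquad\vartheta=L_{rj}/\sqrt\omega.
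$$

Let $J$ be the support of $a$, so that $|J|\le k$. If $x$ is supported on $\{1,\dots,r-1\}$, then

$$
\text{the coefficient of }Y_j\text{ in }x^t\xi\text{ is }x^ta. \tag{S.3}
$$

**Lemma C.2.** *For one group, there are an event $\mathcal G$ and a vector $\tilde a$ supported on $\{1,\dots,r-1\}$, both determined by $I_1,I_2$, such that $P(\mathcal G^c)\le Ck/m$ and $Z=\tilde a^t\xi$ on $\mathcal G$. For every fixed $w$,*

$$
E\|\tilde a-a\|^2\le C\omega(d+k)/m,\qquad E|w^t(\tilde a-a)|\le C\|w\|\sqrt{\omega/m}.
$$

*Proof.* Let $d_i=|pa(i)|$. Choose a $p\times d_i$ matrix $O_i$ with orthonormal columns such that the coordinates of $O_i^t\xi$ span the same linear forms as $Y_{pa(i)}$. These columns are supported on $\{1,\dots,i-1\}$.

For either block, let $\Xi$ be the $m\times p$ matrix of innovations, with columns $\Xi_i$, and put $H_i=\Xi O_i$. The event $\mathcal H_i=\{H_i^tH_i\succeq mI/2\}$ belongs to $\mathcal F_{i-1}=\sigma(\Xi_1,\dots,\Xi_{i-1})$. On $\mathcal H_i$ define

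$$
g_i=-O_i(H_i^tH_i)^{-1}H_i^t\Xi_i,\qquad s_i=\|P_i\Xi_i\|^2/(m-d_i),
$$

where $P_i$ projects onto the orthogonal complement of the columns of $H_i$. Off $\mathcal H_i$ put $g_i=0$ and $s_i=1$. By (B2),

$$
E(g_i\mid\mathcal F_{i-1})=0,\qquad E(g_ig_i^t\mid\mathcal F_{i-1})\preceq\frac2mO_iO_i^t. \tag{S.4}
$$

On $\mathcal H_i$, the quadratic form $\|P_i\Xi_i\|^2$ has conditional mean $m-d_i$ and conditional variance at most $(K+2)(m-d_i)$. Use superscripts for the two blocks and set $W_i=1/\max\{s_i^{(1)},1/2\}$. Then

$$
|W_i-1|\le\min\{1,2|s_i^{(1)}-1|\},\qquad E(W_i-1)^2\le C/m. \tag{S.5}
$$

Let $\mathcal G$ be the event that the Gram matrix of $(H_i,\Xi_i)$ is at least $mI/2$ for all $i\in J$ in both blocks. Lemma C.1 gives $P(\mathcal G^c)\le2ke^{-m/C}\le Ck/m$. On $\mathcal G$, for $i\in J$, the event $\mathcal H_i$ holds and $s_i\ge1/2$. The least squares equations then give

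$$
L_{ii}(T^{(l)}Y)_i=(e_i+g_i^{(l)})^t\xi\quad(l=1,2),\qquad L_{ii}^2D_i=1/W_i.
$$

Put $u_i=a^tg_i^{(1)}$ for $i\in J$, and $u_i=0$ otherwise. By (S.3), $L_{ii}T^{(1)}_{ij}=a_i+u_i$ on $\mathcal G$ for $i\in J$. With $W=\operatorname{diag}(W_i)$, define

$$
v=W(a+u),\qquad z=\sum_{i\in J}v_ig_i^{(2)},\qquad\tilde a=v+z.
$$

Then $Z=\tilde a^t\xi$ on $\mathcal G$, and everywhere

$$
\tilde a-a=u+(W-I)a+(W-I)u+z. \tag{S.6}
$$

We bound the four terms. By (S.4), the $u_i$ are martingale differences with $Eu_i^2\le2\omega/m$. Hence

$$
E\|u\|^2\le2k\omega/m,\qquad E(w^tu)^2\le2\omega\|w\|^2/m.
$$

By (S.5), $E\|(W-I)a\|^2\le C\omega/m$. For the third term, $\|(W-I)u\|\le\|u\|$, and Cauchy–Schwarz gives

$$
E|w^t(W-I)u|\le\frac{C\sqrt\omega}{m}\sum_{i\in J}|w_i|\le C\|w\|\frac{\sqrt{k\omega}}m\le C\|w\|\sqrt{\omega/m}.
$$

Finally, $v$ depends only on $I_1$, and $E\|v\|^2\le C\omega$. Conditioning on $I_1$ and applying (S.4) to $I_2$ gives

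$$
E\|z\|^2\le Cd\omega/m,\qquad E(w^tz)^2\le C\omega\|w\|^2/m.
$$

Summing these bounds proves the lemma. $\square$

By Lemma 2.1, $F=\beta\xi_r+w^t\xi$, where $w$ is supported on $\{1,\dots,r-1\}$ and $(\beta-1)^2+\|w\|^2\le\delta^2$. With the average taken over $I_3$, define

$$
X=\sqrt{N/\omega}\ \overline{(a^t\xi)\xi_r}.
$$

By (B1) and (B2), $EX=0$, $EX^2=1$ and $EX^4\le3+K^2$.

**Lemma C.3.** *With probability at least $1-C\nu^2$, the statistic of one group satisfies*

$$
t^b_{rj}=\kappa\big(\beta\vartheta-X/\sqrt N+\zeta\big),\qquad|\kappa-1|\le\nu^2,\qquad|\zeta|\le\nu^2/\sqrt m.
$$

*Proof.* Put $Z'=\tilde a^t\xi$ and

$$
G=Z'F-(a^t\xi)\xi_r=((\tilde a-a)^t\xi)F+(a^t\xi)(F-\xi_r).
$$

Given $I_1,I_2$, the variable $G$ has mean $\tilde a^tw$. By (B1), its conditional second moment is at most $C(\|\tilde a-a\|^2+\delta^2\omega)$.

By (S.3), $\tilde L_{rj}=\beta L_{rj}+a^tw$. The stated identity therefore holds on $\mathcal G\cap\{\overline{Z'^2}>0\}$ with

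$$
\kappa=\big(\omega/\overline{Z'^2}\big)^{1/2},\qquad\zeta=\frac{(a-\tilde a)^tw-(\overline G-\tilde a^tw)}{\sqrt\omega}. \tag{S.7}
$$

Lemma C.2 and $N\ge m$ give $E|\zeta|\le C\delta/\sqrt m$. They also give

$$
E\big|\overline{Z'^2}-\omega\big|\le\sqrt{K/N}\,E\|\tilde a\|^2+E\big|\|\tilde a\|^2-\omega\big|\le C\delta\omega.
$$

Markov's inequality and $\delta=\nu^4$ finish the proof. $\square$

The next lemma turns this constant-probability expansion into a deviation bound with the Gaussian constant.

**Lemma C.4.** *Let $0\le\vartheta_0\le9\sqrt{\ell/n}$ and $0<x\le\ell$. If $\vartheta\ge\vartheta_0$, then with probability at least $1-e^{-x}$,*

$$
t_{rj}\ge\vartheta_0-\sqrt{2x/n}-C\sqrt{\nu\ell/n}.
$$

*If $-\vartheta\ge\vartheta_0$, the same holds for $-t_{rj}$.*

*Proof.* Put $A=\sqrt N\nu^{-3/2}\tau$ and $\mu=\sqrt N\vartheta_0$. By (S.1), $A$ lies between two absolute constant multiples of $\nu^{-1/2}$, and $\mu\le9\nu\le1$. For one group define

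$$
y=\min\big\{[\sqrt Nt^b_{rj}]_A,\ [\mu-X]_A\big\},\qquad\Delta=[\mu-X]_A-y\in[0,2A].
$$

Clipping is increasing and 1-Lipschitz. It also satisfies $|[\kappa z]_A-[z]_A|\le2A|\kappa-1|$ for $\kappa\ge1/2$. Since $\beta\sqrt N\vartheta\ge\mu-\delta$, on the event of Lemma C.3 we have

$$
\Delta\le\delta+\nu^2\sqrt{N/m}+2A\nu^2\le C\nu^{3/2}.
$$

The complementary event has probability at most $C\nu^2$. Consequently $E\Delta\le C\nu^{3/2}$ and $E\Delta^2\le2AE\Delta\le C\nu$. Moreover,

$$
|E[\mu-X]_A-\mu|\le E(\mu-X)^4/A^3\le C\nu^{3/2},\qquad\operatorname{Var}([\mu-X]_A)\le1.
$$

Thus $|y|\le A$, $Ey\ge\mu-C\nu^{3/2}$, and the standard deviation of $y$ is at most $1+C\sqrt\nu$. Apply Bernstein's inequality to the $B$ independent copies of $y$. With probability at least $1-e^{-x}$,

$$
\sqrt Nt_{rj}\ge\mu-C\nu^{3/2}-(1+C\sqrt\nu)\sqrt{2x/B}-CAx/B\ge\mu-\sqrt{2x/B}-C\nu^{3/2},
$$

where we used $x/B\le\nu^2$. Divide by $\sqrt N$ and use (S.1). The second assertion follows by reversing signs. $\square$

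*Selection.* Choose $\nu$ so that $C\sqrt\nu<\epsilon$ in Lemma C.4. For a non-edge, apply both assertions with $\vartheta_0=0$ and $x=\ell$. They give $|t_{rj}|<\tau$, except with probability $2e^{-\ell}$. The sum of these probabilities over all non-edges is at most $\alpha$.

For an edge, take $x=\log(q/\alpha)$ and $\vartheta_0=(1+2\epsilon)(\sqrt{2\ell}+\sqrt{2x})/\sqrt n$. By (B4), $\operatorname{sign}(L_{rj})t_{rj}>\tau$, except with probability $\alpha/q$. Together with Lemma 2.1, all decisions and their signs are correct with probability at least $1-3\alpha$.

*The final fit.* Let $\Gamma=LSL^t$, and let $\Pi_r$ project onto the span of $e_r$ and the columns of $O_r$. By Lemma C.1, with probability at least $1-pe^{-\ell}\ge1-\alpha$, we have $\Pi_r\Gamma\Pi_r\succeq\Pi_r/2$ for every $r$. Let $\mathcal E$ be the intersection of this event with the preceding ones.

On $\mathcal E$, the true $L$ satisfies (2.3). Indeed, (1.1) gives $\hat\sigma_j|L_{rj}|\ge\theta/2\ge\tau/2$ on every edge. Every feasible matrix has the correct signs.

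In terms of row $r$ of $\Lambda L^{-1}$, denoted $x$, the row objective is $x^t\Gamma x-2\log x_r$ up to a constant. It is strongly convex on the range of $\Pi_r$ and diverges as $x_r\downarrow0$, so a constrained minimizer $\hat x$ exists. Comparing it with $e_r$ gives

$$
0\ge2(\Gamma e_r-e_r)^t(\hat x-e_r)+\tfrac12\|\hat x-e_r\|^2.
$$

Hence, on $\mathcal E$,

$$
\|\hat LL^{-1}-I\|_F^2\le16\sum_r\|\Pi_r(\Gamma-I)e_r\|^2. \tag{S.8}
$$

In orthonormal coordinates, the sum consists of $p+q$ squared centered averages. By (B1), each has expectation at most $K/n$. This proves the theorem. $\square$

## D. Proof of Theorem 4.2

Lemma 2.1 and the analysis of the final fit do not use (B2). We only need to replace the selection argument. Keep the notation of Section C. For small $c$, (S.1) gives $2dk/m\le\delta^2$ and $\sqrt{dk/m}\le\nu^2\tau$.

Put $f_i=H_i^t\Xi_i/m$. The innovations are uncorrelated, so (B1) gives $E\|f_i\|^2\le Kd/m$. Also $\|g_i\|\le2\|f_i\|$. On $\mathcal H_i$,

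$$
0\le\|\Xi_i\|^2/m-\|P_i\Xi_i\|^2/m\le2\|f_i\|^2.
$$

The first inequality in (S.5), together with $\min\{1,z^2\}\le|z|$, now gives

$$
|W_i-1|\le C\Big(\big|\|\Xi_i\|^2/m-1\big|+\|f_i\|+d/m\Big),
$$

with all quantities computed on $I_1$. Thus $E(W_i-1)^2\le Cd/m$.

Next, $\|u\|^2\le\omega\sum_{i\in J}\|g_i^{(1)}\|^2$ and $\|z\|^2\le\|v\|^2\sum_{i\in J}\|g_i^{(2)}\|^2$. The two blocks are independent, so (S.6) yields

$$
E\|\tilde a-a\|^2\le C\omega dk/m\le C\omega\delta^2.
$$

The identity in Lemma C.3 and the bound on $\kappa$ therefore remain valid. From (S.7) and $EX^2\le K$,

$$
E\big(|X|/\sqrt N+|\zeta|\big)\le C\sqrt{dk/m}\le C\nu^2\tau.
$$

Call a group *good* if $\mathcal G$ holds, $|\kappa-1|\le\nu^2$ and $|X|/\sqrt N+|\zeta|\le\tau/4$. A group is bad with probability at most $C\nu^2$. In a good group, $|t^b_{rj}|\le\tau/2$ for a non-edge, and $\operatorname{sign}(L_{rj})t^b_{rj}\ge2\tau$ for an edge.

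For small $\nu$, Chernoff's inequality bounds the probability of at least $B\nu^{3/2}/4$ bad groups by $\exp(-B\nu^{3/2}/4)\le e^{-\ell}$. Otherwise, the bad groups contribute at most $\tau/4$ in absolute value to $t_{rj}$, and the decision and its sign are correct. A union bound proves the first assertion.

Now assume the conditions of [10]. By (A1) and (A2), $\xi$ is uniformly sub-Gaussian, so (B1) holds. We have $\ell=O(\log n)$ and $d,k\le q_n$. By (4.1), (A4) and (A5),

$$
(dk+M^2)\ell=o(n),\qquad dk\ell/n=o(d\lambda_n^2),\qquad\sqrt d\lambda_n=o(\theta).
$$

The first assertion therefore applies for large $n$. By Bernstein's inequality, all $q_n$ averages in (S.8) are $O(\sqrt{\log n/n})$ with probability $1-O(n^{-\gamma})$. This gives the stated error bound. $\square$

## E. Proof of Theorem 4.3

Let $p_0=\lfloor p/2\rfloor$ and $\mathcal P=\{(r,j):j\le p_0<r\le2p_0\}$. Draw independent uniform signs $\varepsilon_{rj}$ on $\mathcal P$ and reveal them to the estimator. Independently draw a uniform $q$-element subset $\mathcal S\subset\mathcal P$. Put

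$$
L=I+\mu\sum_{(r,j)\in\mathcal S}\varepsilon_{rj}e_re_j^t,\qquad\mu=(1-\epsilon/2)\theta_*.
$$

By the hypergeometric tail bound, all degrees are at most $D=C(q/p+\log p)$ with probability tending to one. A matrix of independent signs on a fixed pattern with at most $D$ entries per row and column has expected operator norm at most $C(\sqrt D+\sqrt{\log p})$ [1]. Hence $\|L-I\|_{\rm op}=O_P(\mu\sqrt D)=o_P(1)$.

It follows that $\theta=(1+o_P(1))\mu$, and that $M^2\le CD$ with probability tending to one. The prior therefore gives probability $1-o(1)$ to a family with the required properties. It suffices to show that the Bayes probability of recovering $\mathcal S$ tends to zero.

Regard $\xi_j$ as a column in $\mathbb R^n$, and put $\gamma_{rj}=\varepsilon_{rj}\xi_r^t\xi_j/\sqrt n$. Since $\log p=o(n)$,

$$
\max_{j,l\le p_0}\big|\xi_j^t\xi_l/n-1_{\{j=l\}}\big|=o_P(1). \tag{S.9}
$$

Condition on the signs, on $\mathcal S$ and on the first $p_0$ columns. The variables $\gamma_e$, $e\in\mathcal P$, are then centered and jointly Gaussian. By (S.9), their variances are $1+o_P(1)$ and their covariances are $o_P(1)$, uniformly. For large $p$ there are at least $p^2/10$ non-edges in $\mathcal P$. The Sudakov–Fernique comparison with independent normals, followed by Gaussian concentration, gives

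$$
\max_{e\in\mathcal S}\gamma_e\ge\sqrt{2\log q}-o_P(\sqrt{\log p}),\qquad\max_{f\in\mathcal P\setminus\mathcal S}(-\gamma_f)\ge(2-o_P(1))\sqrt{\log p}.
$$

Replace the maximizing edge $e$ by the maximizing non-edge $f$. Both factors have determinant one, and $Y_j=\xi_j$ for $j\le p_0$. Expanding the residual sums of squares and using (S.9), the change in log likelihood is

$$
\mu\sqrt n(\gamma_e-\gamma_f)-(1+o_P(1))n\mu^2\ge(\epsilon/2-o_P(1))n\mu\theta_*.
$$

This tends to infinity in probability. The prior on sets is uniform, so the posterior mass $\pi(\mathcal S)$ of the true set tends to zero in probability. For any estimator $\hat{\mathcal S}$ and any $u>0$,

$$
P(\hat{\mathcal S}=\mathcal S)\le P(\pi(\mathcal S)>u)+E\big[\pi(\hat{\mathcal S})1_{\{\pi(\hat{\mathcal S})\le u\}}\big]\le o(1)+u.
$$

Letting $u\downarrow0$ completes the proof. $\square$
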